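# Matrix-Free Kernel Ridge Regression with $\kappa^{1/3}$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many products with a kernel matrix $K$ are needed to solve $(K+\lambda I)x=b$. Conjugate gradients use about $\sqrt\kappa$ products, where $\kappa=\|K\|/\lambda$, and this is optimal for general positive semidefinite matrices. For Gaussian kernel matrices we show that the answer is $\tilde\Theta(\kappa^{1/3})$, with no assumption on the data, the bandwidth or the spectrum. The same answer holds for the class of all kernels with nonnegative features. If only the entries of $K$ are known to be nonnegative, it is $\tilde\Theta(\kappa^{2/5})$. On the last two classes, deterministic algorithms still need $\Omega(\sqrt\kappa)$ products. Our solvers learn a preconditioner by probing the rows of an implicit matrix with random signs.

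## 1 Introduction

Large-scale Gaussian process and kernel methods often treat the kernel matrix as a black box that can only be multiplied by vectors [11]. The central task in this *matrix-free* setting is to solve
$$
(K+\lambda I)x^\star=b,
$$
where $K\in\mathbb R^{n\times n}$ is positive semidefinite (PSD). The algorithm receives $b$, $\lambda>0$, a bound $\Lambda\ge\|K\|$, and an oracle $v\mapsto Kv$. It sees neither the data points nor the features. We count oracle calls and put $\kappa=\Lambda/\lambda$. A vector $x$ is an *$\varepsilon$-solution* if $\|x-x^\star\|_{K+\lambda I}\le\varepsilon\|x^\star\|_{K+\lambda I}$, or equivalently,
$$
q(x)\ge(1-\varepsilon^2)\max q,\qquad q(x):=2b^\top x-x^\top(K+\lambda I)x. \tag{1}
$$

Conjugate gradients (CG) find such a vector with $O(\sqrt\kappa\log(1/\varepsilon))$ products. For general PSD matrices, randomization cannot improve the exponent [7, 8]. However, the hard instances have random eigenvectors, while the guarantees for low-rank kernel preconditioners require decaying eigenvalues. This leaves open whether $\sqrt\kappa$ is the right answer for kernel matrices.

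We settle the question for three nested classes $\mathrm{GK}\subset\mathrm{CP}\subset\mathrm{DN}$.

- $\mathrm{GK}$ consists of the Gaussian kernel matrices $K_{ij}=\exp(-\|w_i-w_j\|^2/2)$, with points in any dimension.
- $\mathrm{CP}$ is the closed convex cone of completely positive matrices, the finite sums $\sum_l\phi_l\phi_l^\top$ with $\phi_l\ge0$ entrywise.
- $\mathrm{DN}$ consists of the PSD matrices with nonnegative entries.

The first inclusion holds because $e^{-\|w-w'\|^2/2}\propto\int e^{-\|w-t\|^2}e^{-\|w'-t\|^2}dt$. Hence $\mathrm{CP}$ also covers scale mixtures of Gaussians, including the Matérn and rational quadratic kernels. It covers ReLU random-feature kernels and Gram matrices of nonnegative data as well.

The paper contributes the following.

- We give randomized solvers that use $\tilde O(\kappa^{2/5})$ products on $\mathrm{DN}$ and $\tilde O(\kappa^{1/3})$ products on $\mathrm{CP}$.
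- We prove that both exponents are optimal, the second already on $\mathrm{GK}$.
- We show that randomization is necessary to beat $\sqrt\kappa$ on $\mathrm{CP}$ and $\mathrm{DN}$.

| Class | Randomized | Deterministic |
|---|---|---|
| PSD (known) | $\tilde\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{1/2})$ |
| $\mathrm{DN}$ | $\tilde\Theta(\kappa^{2/5})$ | $\Theta(\kappa^{1/2})$ |
| $\mathrm{CP}$ | $\tilde\Theta(\kappa^{1/3})$ | $\Theta(\kappa^{1/2})$ |
| $\mathrm{GK}$ | $\tilde\Theta(\kappa^{1/3})$ | not determined here |

*Table 1: Number of products needed for a $1/2$-solution.*

Section 2 reviews earlier work. Section 3 presents the basic solver, ProbeCG, and Section 4 improves it for nonnegative features. Section 5 states the lower bounds. Complete proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_B^2=x^\top Bx$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Schatten $p$-norm is $\|\cdot\|_{(p)}$. The $i$-th row of $U$ is $U_i$, the entrywise $j$-th power is $A^{\odot j}$, and $J$ is the all-ones matrix. Throughout, $n,\kappa\ge2$ and $\varepsilon,\delta\in(0,1/2]$, and we fix
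$$
\ell=\log(n\kappa/\delta),\qquad \xi=10^{-3}.
$$
A tilde hides powers of $\log(n\kappa)$. The letter $C$ denotes absolute constants.

## 2 Related Work

Random sign probes were popularized for trace estimation by Hutchinson [13] and extended to diagonals in [6]. Tsyganov, Frolov, Samsonov and Rakhuba [21] use them to estimate the two-to-infinity norm. Their TwINEst algorithm estimates all row norms of an implicit matrix at once, uses the noisy values only to select a maximizer, and then returns to exact products. We adopt the idea of probing all rows at once. Our selection step resembles theirs, with the maximization taken over a convex set of candidate preconditioners.

The deterministic $\sqrt\kappa$ lower bound is classical [19]. Braverman et al. [7] extended it to randomized algorithms up to logarithms, and Dereziński, Epperly and Meyer [8] obtained the sharp order. We use the hidden Wishart argument of [7]. Our deterministic bound combines the classical chain construction with a way of preserving nonnegativity that Diakonikolas and Kornowski [9] used for packing programs.

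Kernel systems are commonly preconditioned by a low-rank matrix plus a multiple of the identity [10, 11, 23]. Removing the top eigenvalues, which CG also does implicitly [2], gives $\tilde O((\operatorname{tr}K/\lambda)^{1/3})$ products. The best general bound we know of for $\mathrm{GK}$ is therefore $\tilde O(\min\{\sqrt\kappa,(n/\lambda)^{1/3}\})$. We replace the trace $n$ by $\|K\|$, which can be smaller by an arbitrarily large factor. Preconditioners designed for slow eigenvalue decay, such as [24], use the coordinates of the data.

The closest algorithmic work is the matrix-dictionary recovery framework of Jambulapati et al. [14]. It finds a preconditioner with polylogarithmically many products when the matrix is spectrally close to a nonnegative combination of polynomially many known PSD matrices. We follow its plan of combining sketched gradients with a decreasing regularizer, a device that goes back to [15, 17]. Our cones have a continuum of extreme rays, and our lower bounds rule out polylogarithmic complexity for them. Our task is to find the optimal tradeoff between probes and regularization.

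Balancing the cost of learning a matrix against the cost of iterating also appears in recent work on matrix games [16]. Structured approximation from products in the Frobenius norm is studied in [1, 18].

## 3 Preconditioning from Random Probes

We first recall the standard approach. Suppose that $\alpha P\preceq K+\lambda I\preceq\alpha\chi P$ for a known $P\succ0$. Then $t$ steps of CG preconditioned by $P$, started at zero, give a $2e^{-2t/\sqrt\chi}$-solution at one product per step [12]. A low-rank preconditioner need not reduce $\chi$ at all.

**Example 1 (Failure of Low-Rank Preconditioning).** *Let $K=I_{k+1}\otimes K_0$, the kernel matrix of $k+1$ infinitely separated copies of one data set. Let $P=M+\mu I\succ0$ with $\operatorname{rank}M\le k$. Then $\chi$ is at least the condition number of $K+\lambda I$.*

*Explanation.* The top and bottom eigenspaces of $K$ have dimension at least $k+1$, so each contains a nonzero vector of $\ker M$. On these two vectors, the ratio $x^\top(K+\lambda I)x/x^\top Px$ equals $(\lambda_{\max}(K)+\lambda)/\mu$ and $(\lambda_{\min}(K)+\lambda)/\mu$. ∎

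Thus we need a preconditioner whose rank can far exceed the number of products used to build it.

### 3.1 Probing the Rows of an Implicit Matrix

**Definition 1.** *Let $X\in\{-1,1\}^{n\times m}$ have independent uniform entries. For $U\in\mathbb R^{n\times n}$, put*
$$
Y(U)=UU^\top,\qquad \hat Y(U)=\tfrac1m(UX)(UX)^\top .
$$

The diagonal of $\hat Y(U)$ estimates all squared row norms of $U$. Its other entries estimate the inner products between rows. We use the following standard bound.

**Theorem 1 (from Theorem 4.6.1 in [22]).** *Let $\theta\in(0,1/2]$ and $m\ge C\theta^{-2}(s\log n+\log(1/\delta))$. For a fixed $U$, with probability at least $1-\delta$, every $x$ with at most $s$ nonzero entries satisfies*
$$
|x^\top(\hat Y(U)-Y(U))x|\le\theta\,x^\top Y(U)x .
$$

The cited result shows that $C\theta^{-2}(s+\log(1/\delta))$ probes preserve squared norms within $1\pm\theta$ on one subspace of dimension $s$. Theorem 1 is its union bound over the at most $n^s$ subspaces spanned by $s$ rows of $U$.

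We will maximize a probed quantity over a set $\mathcal C$ of PSD matrices, so the estimate must hold on all of $\mathcal C$ at once.

**Definition 2.** *The probes $X$ are $\mu$-accurate for $U$ on $\mathcal C$ if*
$$
|\langle Z,\hat Y(U)-Y(U)\rangle|\le\xi\,\langle Z+\mu I,\,Y(U)\rangle\qquad\text{for all }Z\in\mathcal C .
$$

### 3.2 Our Method

Rescale so that $\Lambda=1$ and $\lambda=1/\kappa$. Let $\mathcal C$ be a known compact convex set of PSD matrices containing $0$ and $K$. We seek $M\in\mathcal C$ with
$$
-\tfrac14(M+\mu I)\preceq K-M\preceq\tfrac14(M+\mu I). \tag{2}
$$
This holds for $M=0$ and $\mu=4$. We halve $\mu$ repeatedly and restore (2) after each halving.

To restore it, we freeze $P=M+\mu I$ and run Frank–Wolfe on a high Schatten norm of the residual $S=P^{-1/2}(K-M)P^{-1/2}$. We cannot form the gradient. However, it is proportional to $Y(U_+)-Y(U_-)$ for two matrices $U_\pm$ that we can multiply by vectors.

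As in TwINEst, the noisy estimate is used only to select a maximizer. The next residual is again accessed by exact products, so the estimation errors do not accumulate.

---

**Algorithm 1: ProbeCG**

**Input:** oracle for $K\in\mathcal C$; $b$; $\lambda$; target $\mu_\star\in[\lambda,1]$; probe counts $m(\mu)$.
**Output:** an approximate solution of $(K+\lambda I)x=b$.

1. Set $M=0$, $\mu=4$, $r=\lceil\log n\rceil+1$ and $\eta=\xi/r$.
2. While $\mu\ge2\mu_\star$, run the following phase.
   - Set $\mu\leftarrow\mu/2$, $P=M+\mu I$, and $\mathcal D=\{Z\in\mathcal C:\frac12P\preceq Z+\mu I\preceq\frac32P\}$.
   - Repeat $4/\eta$ times:
     - Define implicitly $S=P^{-1/2}(K-M)P^{-1/2}$ and $U_\pm=\frac12P^{-1/2}(I\pm S)S^{r-1}$.
     - Draw $m(\mu)$ fresh probes $X$ and compute $U_\pm X$, using $r\,m(\mu)$ products with $K$.
     - Select $Z\in\arg\max_{Z'\in\mathcal D}\langle Z',\hat Y(U_+)-\hat Y(U_-)\rangle$.
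     - Set $M\leftarrow(1-\eta)M+\eta Z$.
3. Run CG with the preconditioner $M+\mu I$ and return its output.

---

The basic version uses $\mathcal C=\{Z\in\mathrm{DN}:\|Z\|\le1\}$, $m(\mu)=\lceil C\ell/\mu^2\rceil$ and $\mu_\star=\ell^{6/5}\kappa^{-1/5}$. If this target exceeds $1$, it runs plain CG instead.

**Theorem 2 (ProbeCG Oracle Complexity).** *For every $K\in\mathrm{DN}$, ProbeCG returns an $\varepsilon$-solution with probability at least $1-\delta$, using*
$$
O\big(\kappa^{2/5}\,\ell^{3/5}\log(1/\varepsilon)\big)
$$
*products with $K$.*

**Discussion.** The proof is in Appendix B.1. Nonnegativity enters only once. The error in entry $(i,j)$ of $\hat Y(U)$ is about $u_iu_j/\sqrt m$, where $u$ is the vector of row norms of $U$. Against a nonnegative $Z$, these errors sum to about $u^\top Zu/\sqrt m$ at most, which the spectral norm of $Z$ controls. Each selection step is a semidefinite program of polynomial size.

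**Remark 3 (Other Losses).** *Let $\psi$ be a known proper closed convex function. The same number of products suffices to reduce the optimality gap of $\frac12x^\top(K+\lambda I)x+\psi(x)$ by a factor $\varepsilon$. This includes the dual of kernel logistic regression.*

*Proof.* In the norm of the preconditioner, the quadratic part has condition number $\chi$. Accelerated proximal gradient descent in this norm needs $O(\sqrt\chi\log(1/\varepsilon))$ steps [5, Theorem 10.42], each with one product. ∎

## 4 Improved Algorithm

ProbeCG estimates entries to additive accuracy $\mu$, which takes about $\mu^{-2}$ probes. Definition 2 also allows a constant *relative* error, and nonnegative features let us use this allowance.

A matrix $Z\in\mathrm{CP}$ is a sum of terms $\phi\phi^\top$ with $\phi\ge0$. Sampling coordinate $j$ with probability proportional to $\phi_ju_j$ replaces each feature by a vector with $O(1/\mu)$ nonzero entries. The total sampling error is at most of order $\mu\,u^\top Zu$. It is therefore enough to have constant relative accuracy on sparse vectors, which takes only $\tilde O(1/\mu)$ probes. The features appear only in this analysis and are never accessed by the algorithm.

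ProbeCG++ is Algorithm 1 with
$$
\mathcal C=\{Z\in\mathrm{CP}:\|Z\|\le1\},\qquad m(\mu)=\lceil C\ell/\mu\rceil,\qquad \mu_\star=\ell^2\kappa^{-1/3}.
$$
As before, it runs plain CG when $\mu_\star>1$.

**Theorem 4 (ProbeCG++ Oracle Complexity).** *For every $K\in\mathrm{CP}$, and in particular for every Gaussian kernel matrix, ProbeCG++ returns an $\varepsilon$-solution with probability at least $1-\delta$, using*
$$
O\big(\kappa^{1/3}\,\ell\,\log(1/\varepsilon)\big)
$$
*products with $K$.*

The proof is in Appendix B.1, and Remark 3 applies here too. The selection step now optimizes over the completely positive cone, which is NP-hard in general. Theorem 4 bounds the number of oracle calls and does not give a polynomial running time.

## 5 Lower Bounds

### 5.1 Randomized Algorithms

**Theorem 5 (Optimality of the Exponents).** *Let $\kappa$ be sufficiently large. Consider a randomized algorithm that returns a $1/2$-solution with probability at least $2/3$ on every instance of a class with $\Lambda/\lambda=\kappa$ and $n\le\kappa$. Its worst-case number of products is*

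1. *$\Omega(\kappa^{2/5}/\log^{1/5}\kappa)$ if the class is $\mathrm{DN}$;*
2. *$\Omega(\kappa^{1/3}/\log\kappa)$ if the class is $\mathrm{GK}$.*

The proof in Appendix B.2 embeds a Wishart matrix in a kernel matrix. For $\mathrm{GK}$ there are two obstacles. The higher-order terms of the exponential could leak information through exact products, and they also act as a ridge that makes the system easier.

We remove the leak by constructing Gaussian kernel matrices that are *exactly affine* in the hidden matrix. We remove the ridge by using logarithmically many versions of each data point and cancelling the higher-order terms with a finite-difference formula.

### 5.2 Deterministic Algorithms

**Theorem 6 (Necessity of Randomization).** *A deterministic algorithm that returns a $1/2$-solution on every $\mathrm{CP}$ instance with $\Lambda/\lambda=\kappa$ and $n\le\kappa$ needs more than $\sqrt\kappa/8-2$ products in the worst case.*

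The proof is in Appendix B.3. Together with Theorem 4, this gives a polynomial gap between randomized and deterministic first-order methods on a natural class of convex quadratics.

## 6 Conclusion

Conjugate gradients are not optimal for kernel regression in the matrix-free model. The optimal exponent of $\kappa$ is $1/3$ for Gaussian kernels and for nonnegative features, and it is $2/5$ for nonnegative entries. These results concern oracle complexity, and we make no claim about practical speed. It remains open whether $\tilde O(\kappa^{1/3})$ products can be achieved in polynomial time, and what the deterministic complexity of $\mathrm{GK}$ is.

## Appendix A: Technical Lemmas

In the first two lemmas, $U$ is fixed and $\mu\in(0,2]$. Write $Y=Y(U)$, $E=\hat Y(U)-Y$ and $u_i=\|U_i\|$, so that $\|u\|^2=\operatorname{tr}Y$. If $u_i=0$, then row and column $i$ of both $Y$ and $E$ vanish, and we ignore that index.

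**Lemma 7.** *If $m\ge C\mu^{-2}\log(n/\delta)$, then with probability at least $1-\delta$ the probes are $\mu$-accurate for $U$ on $\{Z\in\mathrm{DN}:\|Z\|\le1\}$.*

*Proof.* Apply Theorem 1 with $s=2$ and $\theta=\xi\mu$. The vectors $x_\pm=e_i/u_i\pm e_j/u_j$ satisfy
$$
x_+^\top Ex_+-x_-^\top Ex_-=\frac{4E_{ij}}{u_iu_j},\qquad x_+^\top Yx_++x_-^\top Yx_-=4 .
$$
Hence $|E_{ij}|\le\xi\mu\,u_iu_j$. Since $Z$ has nonnegative entries,
$$
|\langle Z,E\rangle|\le\xi\mu\,u^\top Zu\le\xi\mu\operatorname{tr}Y\le\xi\langle Z+\mu I,Y\rangle. \qquad ∎
$$

The next proof uses Maurey's sampling argument, in the form of Oliveira's transfer principle [20].

**Lemma 8.** *If $m\ge C\mu^{-1}\log(n/\delta)$, then with probability at least $1-\delta$ the probes are $\mu$-accurate for $U$ on $\{Z\in\mathrm{CP}:\|Z\|\le1\}$.*

*Proof.* Apply Theorem 1 with $s=\lceil2/\mu\rceil+1$ and $\theta=\xi$. Let $Q$ be either of $\xi Y\pm E$. Then $x^\top Qx\ge0$ for all $s$-sparse $x$, and $Q_{jj}\le2\xi u_j^2$.

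Fix $\phi\ge0$ and put $h=\langle u,\phi\rangle$. If $h=0$, then $\phi^\top Q\phi=0$. Otherwise, let $\zeta=he_j/u_j$ with probability $\phi_ju_j/h$. Then $\mathbb E\zeta=\phi$ and $\mathbb E\,\zeta^\top Q\zeta\le2\xi h^2$. The average $\bar\zeta$ of $s$ independent copies is $s$-sparse, so
$$
0\le\mathbb E\,\bar\zeta^\top Q\bar\zeta\le\Big(1-\frac1s\Big)\phi^\top Q\phi+\frac{2\xi h^2}{s}.
$$
Thus $\phi^\top Q\phi\ge-\xi\mu h^2$ for both choices of $Q$, which means
$$
|\phi^\top E\phi|\le\xi\,\phi^\top Y\phi+\xi\mu\langle u,\phi\rangle^2\qquad\text{for all }\phi\ge0 .
$$
Sum this over a decomposition $Z=\sum_l\phi_l\phi_l^\top$ and use $\sum_l\langle u,\phi_l\rangle^2=u^\top Zu\le\operatorname{tr}Y$. ∎

**Lemma 9.** *Suppose that $M\in\mathcal C$ and (2) hold before a phase of Algorithm 1. Suppose also that all probes in the phase are $\mu$-accurate for $U_+$ and $U_-$ on $\mathcal C$, with the halved $\mu$. Then $M\in\mathcal C$ and (2) hold after the phase.*

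*Proof.* After halving, (2) gives $\pm(K-M)\preceq\frac14(M+2\mu I)\preceq\frac12P$. Hence $K\in\mathcal D$. The initial $M$ is in $\mathcal D$, and later iterates stay there by convexity. Since $n^{1/r}\le e$, all $Z,Z'\in\mathcal D$ satisfy
$$
\|P^{-1/2}(Z-Z')P^{-1/2}\|\le1,\qquad \|P^{-1/2}(Z-Z')P^{-1/2}\|_{(2r)}^2\le e. \tag{3}
$$

Consider one step, and put $\sigma=\|S\|_{(2r)}$ and $Y_\pm=Y(U_\pm)$. Since $\|S\|\le1$,
$$
T:=Y_+-Y_-=P^{-1/2}S^{2r-1}P^{-1/2},\qquad Y_++Y_-\preceq P^{-1/2}S^{2r-2}P^{-1/2}.
$$
Let $\hat T=\hat Y(U_+)-\hat Y(U_-)$. For every $Z'\in\mathcal D$, accuracy, the bound $Z'+\mu I\preceq\frac32P$ and Hölder's inequality give
$$
|\langle Z',\hat T-T\rangle|\le\tfrac32\xi\operatorname{tr}S^{2r-2}\le\tfrac32\xi\,n^{1/r}\sigma^{2r-2}\le4.5\,\xi\sigma^{2r-2}.
$$
The selected $Z$ satisfies $\langle Z,\hat T\rangle\ge\langle K,\hat T\rangle$, and $\langle K-M,T\rangle=\sigma^{2r}$. Therefore
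$$
\langle Z-M,T\rangle\ge\sigma^{2r-2}(\sigma^2-9\xi). \tag{4}
$$

For $p\ge2$, the Ball–Carlen–Lieb inequality [3] gives
$$
\tfrac12\|A+B\|_{(p)}^2+\tfrac12\|A-B\|_{(p)}^2\le\|A\|_{(p)}^2+(p-1)\|B\|_{(p)}^2 .
$$
Put $\Delta=P^{-1/2}(Z-M)P^{-1/2}$. The inequality shows that
$$
t\mapsto\|S-t\Delta\|_{(2r)}^2-(2r-1)t^2\|\Delta\|_{(2r)}^2
$$
is concave. Its derivative at zero is $-2\langle Z-M,T\rangle/\sigma^{2r-2}$, or zero if $\sigma=0$. The next residual is $S-\eta\Delta$. By (3), (4) and $\eta=\xi/r$,
$$
\sigma_{\rm next}^2\le\sigma^2-2\eta(\sigma^2-9\xi)+2er\eta^2\le(1-2\eta)\sigma^2+24\xi\eta .
$$

Initially $\sigma^2\le e$. After $4/\eta$ steps, $\sigma^2\le e^{-7}+12\xi<1/64$. The final $M$ lies in $\mathcal D$, so
$$
\pm(K-M)\preceq\tfrac18P\preceq\tfrac14(M+\mu I).\qquad ∎
$$

For the randomized lower bounds, let $G$ be a $k\times k$ standard Gaussian matrix, and put
$$
W=GG^\top,\qquad A=\frac{W}{5k},\qquad a=\frac{e_1}{\sqrt{5k}},\qquad f(y)=2a^\top y-y^\top Ay .
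$$
Let $\rho=c_0/k^2$ for a small absolute constant $c_0>0$, and let $\beta=C\sqrt{\log k/k}$. For large $k$, the event
$$
\Omega=\Big\{\rho I\preceq A\preceq I,\quad a^\top A^{-1}a\ge\tfrac15,\quad \max_{i,j}|(A-I/5)_{ij}|\le\beta\Big\}
$$
has probability at least $0.9$. This follows from four standard facts:

- $\mathbb P(\sigma_{\min}(G)\le t/\sqrt k)\le Ct$ [25].
- $\|G\|\le(2+o(1))\sqrt k$ with high probability [22].
- $1/(W^{-1})_{11}$ has the $\chi_1^2$ law, so it is at most $5$ with probability above $0.97$.
- Bernstein's inequality and a union bound control the entries of $W-kI$.

**Lemma 10.** *Let $k\ge100$. If an algorithm makes at most $k/100-1$ products with $A$ and outputs $y$, then $\mathbb P(f(y)\ge3/40)\le1/7$.*

*Proof.* Fix the random seed. After rescaling $y$, the objective is $2e_1^\top y-y^\top Wy$. Treat $y$ as one more query. We may then assume that there are $t=\lfloor k/100\rfloor$ orthonormal queries $v_1,\dots,v_t$, with $y\in V_t$, where $V_i=\operatorname{span}(v_1,\dots,v_i)$.

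Bartlett's decomposition [4] says the following. A $d$-dimensional Wishart matrix with $d$ degrees of freedom equals $hh^\top+W'$, with $h=\sqrt s\,v+g$, for any fixed unit vector $v$. Here $s\sim\chi_d^2$, the vector $g$ is standard Gaussian on $v^\perp$, and $W'$ is Wishart on $v^\perp$ with $d-1$ degrees of freedom. These three are independent, and the product with $v$ reveals exactly $(s,g)$.

Applying this inductively, as in [7], gives
$$
W=\sum_{i\le t}h_ih_i^\top+W_t,\qquad h_i=\sqrt{s_i}\,v_i+g_i,
$$
where $W_t$ vanishes on $V_t$. Given the past, $s_i\sim\chi^2_{k-i+1}$ and $g_i$ is an independent standard Gaussian vector on $V_i^\perp$.

Define $r_0=e_1$, $\gamma_i=\langle r_{i-1},v_i\rangle/\sqrt{s_i}$ and $r_i=r_{i-1}-\gamma_ih_i$. By induction, $r_i\perp V_i$. For $y\in V_t$, it follows that
$$
2e_1^\top y-y^\top Wy=\sum_{i\le t}\big(2\gamma_i\,h_i^\top y-(h_i^\top y)^2\big)\le\sum_{i\le t}\gamma_i^2 .
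$$
Given the past, $\mathbb E[1/s_i]=1/(k-i-1)$, $\mathbb Eg_i=0$ and $\mathbb E\|g_i\|^2=k-i$. Hence
$$
\mathbb E\|r_i\|^2\le\frac{k-i}{k-i-1}\,\mathbb E\|r_{i-1}\|^2\le\frac{k-1}{k-i-1},\qquad
\mathbb E\gamma_i^2\le\frac{k-1}{(k-i)(k-i-1)} .
$$
The last bounds sum to $t/(k-t-1)\le1/98$. Markov's inequality finishes the proof. ∎

**Lemma 11.** *Let $K=K(A)$ be such that each product with $K$ can be simulated by two products with $A$. Let $\Pi,\Gamma,\lambda,\Lambda$ be independent of $A$, with $\Pi\Gamma=I_k$. Suppose that on $\Omega$ the matrix $K$ belongs to a given class, $\|K\|\le\Lambda$, and*
$$
K\succeq\Pi^\top A\Pi,\qquad \Gamma^\top(K+\lambda I)\Gamma\preceq A+\rho I. \tag{5}
$$
*Then finding a $1/2$-solution on this class with probability $2/3$ takes $\Omega(k)$ products.*

*Proof.* Take $b=\Pi^\top a$. On $\Omega$ we have $A+\rho I\preceq2A$, so
$$
\max q\ge q\big(\tfrac12\Gamma A^{-1}a\big)\ge\tfrac12a^\top A^{-1}a\ge\tfrac1{10}.
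$$
By (1) and the first inequality in (5), a $1/2$-solution $x$ gives $f(\Pi x)\ge q(x)\ge3/40$. Simulating the solver up to its query budget therefore achieves this value with probability at least $0.9\cdot\frac23>\frac17$. By Lemma 10, twice the budget exceeds $k/100-1$. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorems 2 and 4

Put $\nu=2$ for ProbeCG and $\nu=1$ for ProbeCG++. In both cases, $\mu_\star$ is chosen so that
$$
\ell^3\mu_\star^{-\nu}=\sqrt{\kappa\mu_\star}=:B .
$$
Thus $B=\kappa^{2/5}\ell^{3/5}$ when $\nu=2$, and $B=\kappa^{1/3}\ell$ when $\nu=1$. Also $\mu_\star\ge1/\kappa=\lambda$. If $\mu_\star>1$, then $\sqrt\kappa\le B$ and plain CG suffices. Assume from now on that $\mu_\star\le1$.

There are at most $\log_2(4\kappa)$ phases, each with $4000r$ steps. The probes in a step are independent of the current $U_\pm$. Apply Lemma 7 or Lemma 8 to each of these two matrices, with failure probability $\delta/(8000r\log_2(4\kappa))$. The stated probe counts suffice. With probability at least $1-\delta$, all probes are accurate, and Lemma 9 gives (2) for the final $\mu\in[\mu_\star,2\mu_\star)$.

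A phase costs $O(r^2m(\mu))=O(\ell^3\mu^{-\nu})$ products. These costs grow geometrically and sum to $O(B)$.

By (2), the matrix $K+\mu I$ lies between $\frac34(M+\mu I)$ and $\frac54(M+\mu I)$. Since $\lambda\le\mu$,
$$
\frac{3\lambda}{4\mu}(M+\mu I)\preceq K+\lambda I\preceq\frac54(M+\mu I).
$$
So $\chi\le\frac53\kappa\mu=O(B^2)$, and the final CG run uses $O(B\log(1/\varepsilon))$ products. ∎

### B.2 Proof of Theorem 5

**Nonnegative entries.** Let $N=I/5+\beta J\in\mathbb R^{k\times k}$ and
$$
K=\begin{pmatrix}N+A&N-A\\N-A&N+A\end{pmatrix},\qquad \Pi=(I,\,-I),\qquad \Gamma=\tfrac12\Pi^\top .
$$
On $\Omega$ we have $|A_{ij}|\le N_{ij}$, so $K$ has nonnegative entries. Moreover,
$$
K=\Pi^\top A\Pi+(I,\,I)^\top N(I,\,I)\succeq\Pi^\top A\Pi\succeq0 .
$$
Hence $K\in\mathrm{DN}$ and $\|K\|\le\Lambda:=3+2\beta k$. A product with $K$ needs one product with $A$.

Since $\Pi\Gamma=I$ and $\Gamma^\top(K+\lambda I)\Gamma=A+\frac\lambda2I$, condition (5) holds whenever $\lambda\le\rho$. We have $\Lambda/\rho=O(k^{5/2}\log^{1/2}k)$. We may therefore take $k$ to be a small constant multiple of $\kappa^{2/5}/\log^{1/5}\kappa$ and set $\lambda=\Lambda/\kappa$. Lemma 11 gives the first claim.

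**Gaussian kernels.** We work on $\Omega$ and proceed in four steps.

*Step 1: a matrix with known diagonal.* Put
$$
H=\begin{pmatrix}I&A-I\\A-I&I\end{pmatrix},\qquad \Pi_\pm=\tfrac1{\sqrt2}(I,\,\pm I).
$$
Then $H=\Pi_+^\top A\Pi_++\Pi_-^\top(2I-A)\Pi_-$. Consequently,
$$
H\succeq\Pi_+^\top A\Pi_+\succeq0,\qquad \Pi_+H\Pi_+^\top=A. \tag{6}
$$
The diagonal entries of $H$ equal $1$. In each row, the squares of the other entries sum to at most $\|A-I\|^2\le1$. Bounding the spectral norm of a symmetric matrix by its largest absolute row sum gives
$$
\|H^{\odot j}-I\|\le1\qquad\text{for all }j\ge2. \tag{7}
$$

*Step 2: a finite-difference formula.* Let $p=\lceil\log_2(3/\rho)\rceil$, so that $4\le p=O(\log k)$. Bernstein's inequality for polynomials states that
$$
|g'(0)|\le2p\max_{|t|\le1/2}|g(t)|\qquad\text{whenever }\deg g\le p .
$$
By the separation theorem, the functional $g\mapsto g'(0)/(2p)$ lies in the convex hull of the signed evaluations at points of $[-\frac12,\frac12]$. Carathéodory's theorem gives $d\le p+2$, nodes $c\in[-\frac12,\frac12]^d$ and weights $z\in\mathbb R^d$ with
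$$
\|z\|_1\le2p,\qquad z^\top c=1,\qquad z^\top c^{\odot j}=0\quad(j=0,2,3,\dots,p).
$$
For $R=\sum_{j\ge2}c^{\odot j}(c^{\odot j})^\top\succeq0$, we obtain
$$
z^\top Rz\le4p^2\sum_{j>p}4^{-j}=\tfrac43p^24^{-p}\le\tfrac43\,2^{-p}\le\rho/2. \tag{8}
$$

*Step 3: the kernel matrix.* Let $n=2kd$ and define
$$
F=J+H\otimes cc^\top+I\otimes R,\qquad D=I\otimes\operatorname{diag}\Big(\sqrt{1-c_\alpha^2}\Big),\qquad K=DFD .
$$
Only $H$ depends on $A$. A product with $K$ needs one product with $H$, hence two with $A$.

We claim that $K\in\mathrm{GK}$. The entries of $F$ are
$$
F_{(i,\alpha),(i',\alpha')}=
\begin{cases}
1+H_{ii'}c_\alpha c_{\alpha'},& i\ne i',\\[2pt]
(1-c_\alpha c_{\alpha'})^{-1},& i=i'.
\end{cases}
$$
The entrywise logarithm of $F$ is therefore the convergent series
$$
\sum_{j\ge1}\frac1j\Big[I+(-1)^{j+1}\big(H^{\odot j}-I\big)\Big]\otimes c^{\odot j}(c^{\odot j})^\top .
$$
The bracket is PSD by (6) for $j=1$, and by (7) for $j\ge2$. So the series is the Gram matrix of some points $w_{i,\alpha}\in\mathbb R^n$. Its diagonal gives $e^{-\|w_{i,\alpha}\|^2/2}=\sqrt{1-c_\alpha^2}$. The entry of $K$ for two such points $w,w'$ is thus
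$$
e^{-\|w\|^2/2}\,e^{\langle w,w'\rangle}\,e^{-\|w'\|^2/2}=e^{-\|w-w'\|^2/2}.
$$
This proves the claim, and it also gives $\|K\|\le\Lambda:=n$.

*Step 4: the reduction.* Put
$$
\Pi=(\Pi_+\otimes c^\top)D,\qquad \Gamma=D^{-1}(\Pi_+^\top\otimes z).
$$
Then $\Pi\Gamma=I$, and (6) gives $K\succeq D(H\otimes cc^\top)D\succeq\Pi^\top A\Pi$. Using (6), $z^\top\mathbf 1=0$ and $D^{-2}\preceq\frac43I$, we get
$$
\Gamma^\top K\Gamma=A+(z^\top Rz)I,\qquad \Gamma^\top\Gamma\preceq\tfrac43\|z\|^2I\preceq\tfrac{16}3p^2I .
$$
By (8), condition (5) holds whenever $\lambda\le\rho/(11p^2)$. Since $11p^2\Lambda/\rho=O(k^3\log^3k)$, we may take $k$ to be a small constant multiple of $\kappa^{1/3}/\log\kappa$ and set $\lambda=\Lambda/\kappa$. Lemma 11 gives the second claim.

In both constructions, $n\le\kappa$ for large $\kappa$. ∎

### B.3 Proof of Theorem 6

Suppose that the algorithm makes $T\le\sqrt\kappa/8-2$ queries $v_1,\dots,v_T$, and call its output $v_{T+1}$. Put $L=2T+4$, $\Lambda=4$ and $\lambda=4/\kappa\le1/(4L^2)$. Split $n=L^2\le\kappa$ coordinates into $L$ blocks of size $L$, with indicator vectors $\mathbf 1_t$.

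For each $t\le L$, choose a vector $s_t$ supported on block $t$ such that
$$
\|s_t\|_\infty\le1,\qquad \|s_t\|^2=L/2,\qquad s_t\perp\mathbf 1_t,\qquad s_t\perp v_j\quad\text{for }j\le\min\{t-1,T+1\}.
$$
There are at most $T+2=L/2$ linear constraints. A vertex of the corresponding section of the cube has at least $L/2$ coordinates equal to $\pm1$, and scaling it down gives $s_t$. Put $\hat s_t=s_t/\|s_t\|$ and $b=\hat s_1$.

The vectors $\phi_t^\pm=\mathbf 1_t+\mathbf 1_{t+1}\pm(s_t-s_{t+1})$ are nonnegative. Hence the matrix
$$
K=\frac1{2L}\sum_{t<L}\sum_\pm\phi_t^\pm(\phi_t^\pm)^\top
=\frac1L\sum_{t<L}(\mathbf 1_t+\mathbf 1_{t+1})(\mathbf 1_t+\mathbf 1_{t+1})^\top+\frac12\sum_{t<L}(\hat s_t-\hat s_{t+1})(\hat s_t-\hat s_{t+1})^\top
$$
belongs to $\mathrm{CP}$. The two terms on the right act on orthogonal subspaces and have norms at most $4$ and $2$. Thus $\|K\|\le4$.

The answer $Kv_j$ depends only on $s_1,\dots,s_{j+1}$, and these can be fixed once $v_1,\dots,v_j$ are known. The construction is therefore consistent with the run of the algorithm.

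Let $y_t=\langle\hat s_t,v_{T+1}\rangle$. Since $y_{T+2}=0$, the Cauchy–Schwarz inequality gives
$$
q(v_{T+1})\le2y_1-\frac12\sum_{t\le T+1}(y_t-y_{t+1})^2\le2y_1-\frac{y_1^2}{2(T+1)}\le2T+2 .
$$
On the other hand, the vector $x=\sum_t2(L-t)\hat s_t$ satisfies
$$
q(x)\ge2(L-1)-\tfrac43\lambda L^3\ge\frac{10T+14}{3}.
$$
Hence $q(v_{T+1})<\frac34\max q$, and by (1) the output is not a $1/2$-solution. ∎
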